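# A feasible-direction proof of the approximate gradient projection condition for nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez and Svaiter proved that every local minimizer of a smooth, finite-dimensional nonlinear program satisfies the Approximate Gradient Projection condition, whether or not a constraint qualification holds. A simpler proof of this theorem, at its full strength, is given. A small multiple of a perturbed objective function is added to each constraint, which turns any large approximate gradient projection into a feasible descent direction. The proof uses compactness and the definition of the derivative. It needs no penalty theory, no multipliers and no property of projections beyond their definition.

**Keywords.** Sequential optimality conditions, approximate gradient projection, feasible directions, constrained optimization.

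**AMS:** 90C30

## 1 Introduction

Algorithms for constrained minimization usually stop when a measure of stationarity is small. Such a test is justified only if it can be passed near every local minimizer, including those at which the Karush-Kuhn-Tucker (KKT) conditions fail. Martínez and Svaiter [12, Theorem 1] proved that this is so when the measure is the length of a gradient step projected onto a linearization of the constraints. Their Approximate Gradient Projection (AGP) condition was followed by several other sequential optimality conditions. See [2, 3, 4].

All the proofs of this theorem that we know rely on penalization, a technique used for multiplier rules by McShane [13] and Bertsekas [5]. The original proof quotes the convergence theory of the external penalty method, obtains approximate multipliers, and then converts them into a bound on the projection. Penalization also underlies the related conditions of [2, 4] and the conic versions of AGP in [1, 7]. The most economical accounts of it that we know are those of Haeser and Santos [8, 9, 10], who prove the necessary convergence directly. Their goal is the existence of multipliers, so the conversion must still be added in order to reach AGP.

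The theorem, however, does not mention multipliers. It is natural to try to deduce it from the fact that there is no feasible descent direction at a minimizer. The obstacle is that the projected gradient may be tangent to a constraint, and then an arbitrarily short step along it may violate that constraint.

In this paper we remove the obstacle by allowing each constraint a violation proportional to the decrease of a perturbed objective function. Along the projected gradient, this allowance grows to first order, whereas the violation does not. So the direction becomes feasible.

Some ingredients have well-known precedents. Perturbing the objective by a multiple of the distance to a point is the device of Ekeland [6], although his variational principle is not used here. Fixing one parameter so as to keep an auxiliary minimizer away from a small sphere goes back to McShane [13]. Feasible-direction methods such as [11] tilt the search direction by tying the linearized constraints to the predicted decrease of the objective. We have not seen the relaxation used below applied to the AGP condition.

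Section 2 contains the definitions, the theorem and its complete proof. In Section 3 the argument is compared with the penalty proofs. Section 4 concludes the paper.

## 2 The necessary condition

Let $f:\mathbb{R}^n\to\mathbb{R}$, $g:\mathbb{R}^n\to\mathbb{R}^p$ and $h:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, and let $\|\cdot\|$ be the Euclidean norm. The problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{z\in\mathbb{R}^n \mid g(z)\le 0,\ h(z)=0\}. \tag{1}$$

We recall the definitions of [12]. Given $x\in\mathbb{R}^n$ and $\gamma\in[-\infty,0]$, the polyhedron $\Omega(x,\gamma)$ consists of the points $z$ for which

$$g_i(x)+g_i'(x)(z-x)\le 0\quad\text{if }\ \gamma<g_i(x)<0, \tag{2}$$

$$g_i'(x)(z-x)\le 0\quad\text{if }\ g_i(x)\ge 0, \tag{3}$$

$$h'(x)(z-x)=0. \tag{4}$$

It contains $x$. Writing $P_C(y)$ for the point of $C$ nearest to $y$, the approximate gradient projection is

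$$d(x,\gamma)=P_{\Omega(x,\gamma)}(x-\nabla f(x))-x.$$

Let $c_1,\dots,c_q$ be the list of all the functions $g_i$, $h_j$ and $-h_j$, so that $\Omega$ is described by the inequalities $c_i\le0$. Two facts about $d=d(x,\gamma)$ can be read from the definition. Since $x+d$ satisfies (3) and (4),

$$c_i'(x)d\le 0\quad\text{whenever }\ c_i(x)\ge 0. \tag{5}$$

Since $x+d$ is at least as near to $x-\nabla f(x)$ as $x$ is, we have $\|d+\nabla f(x)\|^2\le\|\nabla f(x)\|^2$, that is,

$$2f'(x)d\le-\|d\|^2. \tag{6}$$

**Theorem 1** (Martínez and Svaiter). *Let $x^*$ be a local minimizer of (1). For every $\gamma\in[-\infty,0]$ and all $\varepsilon,\delta>0$, some $x\in\mathbb{R}^n$ satisfies $\|x-x^*\|\le\delta$ and $\|d(x,\gamma)\|\le\varepsilon$.*

**Proof.** Take a closed ball $\mathcal B$ centered at $x^*$, with radius in $(0,\delta]$, such that $f\ge f(x^*)$ on $\Omega\cap\mathcal B$. Put

$$\varphi(z)=2[f(z)-f(x^*)]+\varepsilon\|z-x^*\|$$

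and, for $t>0$,

$$K_t=\{z\in\mathcal B \mid \varphi(z)\le 0,\ \ c_i(z)+t\varphi(z)\le 0\ \text{ for all } i\}.$$

These sets are compact, contain $x^*$, and shrink as $t$ decreases. A point $z$ that lies in all of them is feasible, so $\varepsilon\|z-x^*\|\le\varphi(z)\le0$ and $z=x^*$. Thus the nested compact sets $K_t\cap\partial\mathcal B$ have no common point, and one of them is empty. Fix that $t$, and let $x$ minimize $\varphi$ on $K_t$. Then $x$ is interior to $\mathcal B$.

Let $d=d(x,\gamma)$ and suppose that $\|d\|>\varepsilon$, so that $a=\|d\|^2-\varepsilon\|d\|>0$. By (6) and the triangle inequality, as $s\downarrow0$,

$$\varphi(x+sd)\le\varphi(x)-as+o(s). \tag{7}$$

Hence, for small $s>0$, the point $z=x+sd$ lies in $\mathcal B$ and $\varphi(z)<\varphi(x)\le0$. For small $s$ it also satisfies each remaining constraint of $K_t$. If $c_i(x)<0$, both $c_i(z)$ and $t\varphi(z)$ are negative. If $c_i(x)\ge0$, then (5) and (7) give

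$$c_i(z)+t\varphi(z)\le c_i(x)+t\varphi(x)-tas+o(s)<0. \tag{8}$$

So $z\in K_t$ and $\varphi(z)<\varphi(x)$, contrary to the choice of $x$. Therefore $\|d\|\le\varepsilon$. □

The sequential forms of the theorem [12, Corollaries 1 and 2] follow at once. The strong approximate gradient projection $d_S(x,\gamma)$ is defined as the vector $d(x,\gamma)$ of the problem in which the constraints are written as $c_i\le0$, $i=1,\dots,q$.

**Corollary 1.** *Every local minimizer $x^*$ of (1) is the limit of a sequence $\{x^k\}$ along which $d(x^k,\gamma)\to0$ and $d_S(x^k,\gamma)\to0$ for all $\gamma\in[-\infty,0]$.*

**Proof.** The point $x$ constructed above does not depend on $\gamma$, and the proof gives $\|d\|\le\varepsilon$ for every vector $d$ that satisfies (5) and (6) at $x$. Both $d(x,\gamma)$ and $d_S(x,\gamma)$ are such vectors. Take $\varepsilon=\delta=1/k$. □

**Remarks.** The term $-tas$ in (8) is the reason for the definition of $K_t$. With the plain relaxation $c_i\le t$ this term would be absent, and the error $o(s)$ could carry $x+sd$ out of the relaxed set.

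The construction can be followed on an example from [12]: minimize $x$ subject to $x^2\le0$. Here $x^*=0$ is not a KKT point, and $d(0,\gamma)=-1$. For $\varepsilon<2$ and small $t$ we get $K_t=[-(2-\varepsilon)t,\,0]$. The function $\varphi$ is least at the left endpoint $x$, where $\Omega(x,\gamma)=[x,\infty)$ and $d(x,\gamma)=0$.

## 3 Comparison with the penalty proofs

The shortest self-contained proof of Theorem 1 that we can assemble from the literature joins the penalty argument of [8, 9] to the final part of the proof in [12]. It has five steps.

1. Add to $f$ a quadratic regularization and the penalty $k(\|h\|^2+\|g_+\|^2)$, where $g_+$ is the componentwise positive part. For each $k$, minimize the sum over a ball.
2. Show that each limit point of these minimizers is feasible, and then that it equals $x^*$. Deduce that the minimizers are eventually interior.
3. Differentiate the penalty at such a minimizer $x$. This gives multipliers $\lambda,\mu$ and a vector $v=h'(x)^T\lambda+g'(x)^T\mu$ with $\|\nabla f(x)+v\|\le\varepsilon$.
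4. Show that $P_{\Omega(x,\gamma)}(x+v)=x$, using sufficient optimality conditions for the projection problem.
5. Use the nonexpansiveness of projections onto convex sets to obtain $\|d(x,\gamma)\|\le\|\nabla f(x)+v\|$.

Some later proofs, such as that of [7, Theorem 2.4], end at Step 3 because the condition is defined there in terms of multipliers. To yield Theorem 1 they need Steps 4 and 5, or an equivalent lemma.

The proof in Section 2 keeps the localization to a ball and the use of compactness. In place of Steps 1 and 2, it intersects a nested family of sets and selects a single minimizer, so there is no sequence of solutions to analyze. The passage to multipliers and back, in Steps 3 to 5, is replaced by one short move along $d$. In particular, no optimality conditions for an auxiliary problem are invoked, and no theorem on projections is needed for the estimate. All that is used about $d$ is contained in (5) and (6).

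The two approaches are nevertheless related: $K_t$ is the part of $\mathcal B$ where the nonsmooth penalty function $\varphi+t^{-1}\max\{0,c_1,\dots,c_q\}$ is nonpositive. Our proof neither minimizes nor differentiates that function. The longer route has the advantage of giving explicit formulas for approximate multipliers. These are useful for the conditions of [2, 4], but they are not part of Theorem 1.

## 4 Conclusions

The necessity of the AGP condition has been proved under the hypotheses of [12], for equality and inequality constraints and for the whole range $\gamma\in[-\infty,0]$. The theorem is due to Martínez and Svaiter, and the contribution of this paper is the proof.

The argument also explains why no constraint qualification is needed. A constraint qualification serves to convert a descent direction for the linearized problem into feasible points with a lower objective value. When the constraints are relaxed in proportion to the decrease of $\varphi$, a short step along the direction already gives such points. The only cost is that the conclusion holds near $x^*$ rather than at $x^*$, which is what the AGP condition allows.
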